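# The Exponential Worst-Case Cost of Sharpening Survivor Bounds with Additional Periods under Monotone Treatment Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park and Sasaki (2024) bound the average treatment effect on the treated survivors (ATETS) by combining a short-term experiment with two periods of observational data. This paper asks how far their bounds can be improved when the observational data record $k$ more periods. Outcomes are binary and there are no covariates. We impose overlap and extend their assumptions of internal validity, external validity, latent unconfoundedness and monotone treatment response (MTR) to the whole outcome path. We obtain two results for large $k$. First, the additional periods can shrink the sharp bounds from $[0,1]$ to a point. Second, the resulting bounds amplify errors by a factor whose worst-case order is exactly $2^k$. A violation of MTR by a share of order $2^{-k}$ can produce the identified set $\{0\}$ when the ATETS equals one. Estimating the bounds to a small fixed accuracy, uniformly over the model, takes an experiment of size of order $4^k$, although the experiment measures only two proportions. It also takes an observational sample of size $8^k$, up to a polynomial factor in $k$.

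## 1 Introduction

Evaluations of job training often ask what a program eventually does for those who are still unemployed shortly after taking it. The comparison is difficult because the program itself changes who remains unemployed. Vikström, Ridder and Weidner (2018) formalize the question through the ATETS and show that even a long-term experiment generally only bounds it.

Park and Sasaki (2024) dispense with the long-term experiment. Following Athey, Chetty and Imbens (2020), they link a short experiment to observational data through latent unconfoundedness (LU). Their tightest bounds also use the MTR assumption of Manski (1997). In their application, adding MTR narrows the estimate from $[-0.53,0.36]$ to $[0.01,0.08]$.

That analysis uses employment in the first and ninth years and leaves out the 28 quarters in between. Including these quarters looks like a cheap improvement. A researcher who accepts MTR in two periods may well accept it in all of them. Each new period then restricts which untreated and treated histories can belong to the same person.

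We determine how much this step can gain and how much it can cost. With $k\ge13$ additional periods, the gain can be complete: bounds equal to $[0,1]$ can collapse to a point (Theorem 3.1). The table gives the worst-case costs under Assumptions 2.1–2.5, for large $k$ and a small fixed error in the bounds.

| Source of error | Requirement, up to constants | Result |
|---|---|---|
| Violations of MTR | a share of at most $2^{-k}$ is necessary and sufficient | Theorem 4.1 |
| Experimental sample | size $4^k$ is necessary and sufficient | Theorems 5.1, 5.2 |
| Observational sample | size $8^k/k^{3/2}$ is necessary and $8^k/k^{1/2}$ is sufficient | Theorems 5.1, 5.3 |

If treated paths stochastically dominate untreated paths by a margin $\gamma\le1/16$, the first two rows hold with $2^k$ replaced by $\min\{2^k,1/\gamma\}$.

Three lines of earlier work are close to ours. First, auxiliary outcomes are known to sharpen bounds on effects in latent subpopulations (Mealli and Pacini, 2013; Yang and Small, 2016; Yang and Ding, 2018). Kim (2014) and Nutz and Wang (2022) treat MTR for a scalar outcome as a constraint on optimal transport. Kwon and Roth (2026) use linear programs with coordinatewise monotonicity and a cap on the share of violators. Our concern is the stability of such bounds as the number of outcomes grows.

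Second, Obradović (2026) and Sakaguchi (2026) characterize identified sets under data combination. Our preliminary Lemma 2.1 joins the identification argument of Athey et al. (2020) to Sakaguchi's observation that potential outcomes must be coupled within self-selection groups.

Third, Voronin (2025) shows that linear programming bounds with an estimated constraint matrix admit no uniformly consistent estimator without further restrictions. Our problem falls in the favorable case of a known matrix, where the value is Lipschitz in feasible right-hand sides (Hoffman, 1952). We find the exact order of the Lipschitz constant for the ATETS, and show that no estimator escapes it.

## 2 The Baseline Setup

Let $W\in\{0,1\}$ be the treatment, and let $G\in\{E,O\}$ indicate the experimental or observational population. The potential outcome path is
$$Y(w)=(Y_1(w),Y_2(w),Z(w))\in\Omega:=\{0,1\}^{k+2}.$$
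Here $Y_1$ is the short-term outcome, $Y_2$ is the long-term outcome, and $Z\in\{0,1\}^k$ collects $k$ other periods after the first. Employment need not be absorbing. The realized path is $Y=Y(W)$, and it is observed as follows.

| | $W$ | $Y_1$ | $Y_2$ | $Z$ |
|---|---|---|---|---|
| $G=E$ | yes | yes | no | no |
| $G=O$ | yes | yes | yes | yes |

The parameter is the ATETS,
$$\theta=\mathrm E[Y_2(1)-Y_2(0)\mid Y_1(1)=0,G=O].$$
Vectors are ordered coordinatewise. We write $\mathbf 0$ and $\mathbf 1$ for the vectors of zeros and ones. Fix $\eta\in(0,1/8]$.

**Assumption 2.1 (Internal Validity).** $W\perp Y(w)\mid G=E$ for each $w$.

**Assumption 2.2 (External Validity).** $G\perp Y(w)$ for each $w$.

**Assumption 2.3 (LU).** $W\perp (Y_2(w),Z(w))\mid Y_1(w),G=O$ for each $w$.

**Assumption 2.4 (Overlap).** $\mathrm P(W=w\mid G=E)\ge\eta$ and $\mathrm P(W=w,Y_1=t\mid G=O)\ge\eta$ for all $w,t\in\{0,1\}$.

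**Assumption 2.5 (MTR).** $Y(0)\le Y(1)$ almost surely.

A *population* is a law of $(Y(0),Y(1),W)$ given each value of $G$. Let $P$ denote the law of the observables given $G$. The identified set $\Theta(P)$ collects the values of $\theta$ in all populations that generate $P$ and satisfy Assumptions 2.1–2.5.

Let $\Theta_0(P)$ be the corresponding set when $Z$ is dropped from the data and the assumptions. This is the set that Park and Sasaki (2024) estimate in row (6) of their Table 1. Clearly $\Theta(P)\subseteq\Theta_0(P)\subseteq[0,1]$.

To describe these sets, write
$$p_w(y)=\mathrm P(Y=y,W=w\mid G=O),\qquad \bar p_w(t)=\mathrm P(Y_1=t,W=w\mid G=O),$$
and $e_w(t)=\mathrm P(Y_1=t\mid W=w,G=E)$. Define
$$\mu_{ww}(y)=p_w(y),\qquad \mu_{w,1-w}(y)=\Big(\frac{e_w(y_1)}{\bar p_w(y_1)}-1\Big)p_w(y).\tag{1}$$
A *monotone coupling* of $(\mu,\nu)$ is a nonnegative measure on $\{(a,b)\in\Omega^2:a\le b\}$ with marginals $\mu$ and $\nu$. Finally, let $\tau(a,b)=(1-b_1)(b_2-a_2)$.

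**Lemma 2.1.** *Under Assumptions 2.1–2.4, $\mu_{wv}(y)=\mathrm P(Y(w)=y,W=v\mid G=O)$, and*
$$\Theta(P)=\Big\{\frac{1}{e_1(0)}\sum_{v=0}^1\int\tau\,d\pi_v:\ \pi_v\text{ is a monotone coupling of }(\mu_{0v},\mu_{1v}),\ v=0,1\Big\}.$$

See Appendix A.1 for a proof. When it is nonempty, $\Theta(P)$ is therefore an interval $[\theta^L(P),\theta^U(P)]$ whose endpoints solve linear programs.

## 3 What Additional Periods Can Identify

This section shows that the improvement from $\Theta_0(P)$ to $\Theta(P)$ can be as large as is logically possible. The same example shows that it can rest on very few people.

**Theorem 3.1.** *Let $k\ge13$ and $L=2^{k-10}-4$. There is a law $P^*$, generated by a population satisfying Assumptions 2.1–2.5, with the following properties.*

*(i) $\Theta_0(P^*)=[0,1]$ and $\Theta(P^*)=\{0\}$.*

*(ii) $P^*$ is also generated by a population with $\theta=1$ that satisfies Assumptions 2.1–2.4. In this population MTR holds for $(Y_1,Y_2)$, and it fails for $Z$ with probability $1/(2L)\le2^{10-k}$.*

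The proof is in Appendix A.4. It uses the following structure.

**Definition 3.1.** A *staircase of length $L$* consists of vectors $x^i\ne\mathbf 0$ and $\bar x^i\ne\mathbf 1$ in $\{0,1\}^k$, $i=1,\dots,L$, such that
$$x^i\le\bar x^i,\qquad x^i\le\bar x^{i+1}\ \ (i<L),\qquad x^j\not\le\bar x^i\ \ (j>i).$$

Given a staircase of even length, define untreated paths $a^i$ and treated paths $b^i$ by
$$(a^i,b^i)=\begin{cases}\big((0,1,x^i),\,(0,1,\bar x^i)\big)&i\text{ odd},\\ \big((0,0,x^i),\,(1,1,\bar x^i)\big)&i\text{ even}.\end{cases}\tag{2}$$
If each $a^i$ is paired with $b^i$, no survivor benefits from treatment. If each $a^i$ is paired with $b^{i+1}$, and $a^L$ with $b^1$, every survivor benefits. With equal weights, the two pairings generate the same data. Only the single pair $(a^L,b^1)$ violates MTR.

A staircase whose vectors are all mutually comparable has length at most $k$. Employment histories are only partially ordered, and this allows much longer staircases.

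**Lemma 3.1.** *For $k\ge13$, the cube $\{0,1\}^k$ contains a staircase of every length up to $2^{k-10}-4$.*

The construction is in Appendix A.2. A staircase is a one-sided version of the induced paths studied by Kohayakawa (1991). The paths of Ning (2026) give staircases of length of order $2^k/k^{5/2}$, which would yield our lower bounds up to that polynomial factor. We use the one-sidedness to remove it.

## 4 Violations of the Model Restriction

We next show that the example is the worst case, up to constants. We also give a condition on the data that limits the instability.

Call $U\subseteq\Omega$ an *upper set* if $a\in U$ and $a\le b$ imply $b\in U$. Define the *dominance margin*
$$\gamma(P)=\min_{v,U}\ \frac{\mu_{1v}(U)-\mu_{0v}(U)}{\mathrm P(W=v\mid G=O)},$$
where $U$ ranges over upper sets other than $\emptyset$ and $\Omega$.

For $\gamma\in[0,1/16]$, let $\mathcal P_{k,\gamma}$ be the set of laws $P$ with $\Theta(P)\neq\emptyset$ and $\gamma(P)\ge\gamma$. MTR implies $\gamma(P)\ge0$, so $\mathcal P_{k,0}$ is the whole model. Put
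$$\kappa=\min\{2^k,1/\gamma\},$$
with $\kappa=2^k$ when $\gamma=0$.

Consider all populations that satisfy Assumptions 2.1–2.4, generate some $P\in\mathcal P_{k,\gamma}$, and have $\mathrm P(Y(0)\not\le Y(1)\mid G=O)\le\varepsilon$. Let $D_{k,\gamma}(\varepsilon)$ be the supremum, over these populations, of the distance from the true $\theta$ to $\Theta(P)$. Since $\Theta(P)$ is nonempty, the data cannot reveal these violations.

**Theorem 4.1.** *For $k\ge13$, $\gamma\in[0,1/16]$ and $\varepsilon\in[0,1]$,*
$$\min\{1/2,\ 2^{-10}\kappa\varepsilon\}\le D_{k,\gamma}(\varepsilon)\le\min\{2,\ 9\kappa\varepsilon/\eta\}.$$
*The upper bound holds for every $k\ge0$.*

The proof, in Appendix A.6, bounds the range of an optimal dual solution. Setting $k=0$ shows that the two-period bounds miss $\theta$ by at most a constant multiple of $\varepsilon$.

A fixed positive margin gives the same protection for every $k$. However, $\{y:z_t=1\}$ is an upper set, so the margin is at most the average treatment effect in any one period. It gives little protection when a program's effects fade out.

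## 5 Sampling Error in Combined Data

We now assume that MTR holds exactly. The researcher has independent i.i.d. samples of size $n$ from the experiment and $N$ from the observational population. We write $N=\infty$ when the observational law is known. The minimax risk for the bounds is
$$R_{k,\gamma}(n,N)=\inf_{\hat\theta^L,\hat\theta^U}\ \sup_{P\in\mathcal P_{k,\gamma}}\mathrm E_P\max\big\{|\hat\theta^L-\theta^L(P)|,\ |\hat\theta^U-\theta^U(P)|\big\}.$$
Let $B_k=\binom{k}{\lfloor k/2\rfloor}$, which has order $2^k/\sqrt k$. Below, $c$ denotes a positive absolute constant and $C$ a constant that depends only on $\eta$.

**Theorem 5.1.** *For all $k\ge0$, $\gamma\in[0,1/16]$, $n\ge1$ and $1\le N\le\infty$,*
$$R_{k,\gamma}(n,N)\le C\min\Big\{1,\ \frac{\kappa}{\sqrt n}+\kappa\sqrt{\frac{B_k}{N}}\Big\}.$$

A minimum distance estimator attains this bound; see Appendix A.7. The next two subsections examine its two terms.

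### 5.1 The Experimental Sample

The experiment enters (1) only through the two proportions $e_0(0)$ and $e_1(0)$. One might therefore expect its required size to be independent of $k$. It is not.

**Theorem 5.2.** *Let $k\ge13$, $n\ge1$ and $1\le N\le\infty$.*

*(i) For $\gamma\in[0,1/16]$, we have $R_{k,\gamma}(n,N)\ge c\min\{1,\kappa/\sqrt n\}$.*

*(ii) Let $P^*$ and $L$ be as in Theorem 3.1. Suppose that a confidence set $\widehat S$ covers $\theta$ with probability at least $1-\alpha$ in every population satisfying Assumptions 2.1–2.5. Then, although $\Theta(P^*)=\{0\}$,*
$$P^*\Big(\frac14-\frac1{2L}\in\widehat S\Big)\ge1-\alpha-\frac{\sqrt n}{4L}.$$

See Appendix A.8 for a proof. Under LU, a small change in an experimental proportion rescales the counterfactual probabilities of all the paths $a^i$. The surplus can be passed along the staircase, and it creates a benefiting survivor at every second step.

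Together with Theorem 5.1, part (i) shows that $R_{k,\gamma}(n,\infty)$ has exact order $\min\{1,\kappa/\sqrt n\}$. In particular, let $k$ grow with $n$ and let the observational law be known. The sharp bounds can then be estimated consistently, uniformly over the whole model, if and only if $4^k/n\to0$.

### 5.2 The Observational Sample

The observational law has $2^{k+3}$ cells, so a sample of order $2^k$ estimates it to any fixed accuracy in total variation. Estimating the two bounds takes almost the cube of that number.

**Theorem 5.3.** *There is an absolute constant $k_0$ such that, for all $k\ge k_0$ and $n,N\ge1$,*
$$R_{k,0}(n,N)\ge c\min\Big\{1,\ 2^k\sqrt{\frac{B_k}{kN}}\Big\}.$$

The proof is in Appendix A.9. It makes the flow into the staircase depend on an $\ell_1$ distance between two distributions on mutually incomparable paths. We then apply the moment-matching method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Placing a hard problem in the middle of the cube is a device from distribution testing (e.g., Aliakbarpour et al., 2019).

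The three theorems immediately give the following sample sizes.

**Corollary 5.1.** *Let $k\ge k_0$, and let $\rho>0$ be smaller than a suitable absolute constant. If $R_{k,0}(n,N)\le\rho$, then*
$$n\ge c\,4^k/\rho^2\quad\text{and}\quad N\ge c\,8^k/(k^{3/2}\rho^2).$$
*Conversely, $R_{k,0}(n,N)\le\rho$ whenever $n\ge C4^k/\rho^2$ and $N\ge C8^k/(k^{1/2}\rho^2)$.*

The necessary and sufficient values of $N$ differ by a factor of order $k$. We do not close this gap.

## 6 Numerical Illustration

Table 1 evaluates Theorems 3.1 and 5.2(ii). In every row the two-period bounds are $[0,1]$ and the identified set is $\{0\}$.

| $k$ | $L$ | Share of violators that permits $\theta=1$ | Experiment size $(L/5)^2$ |
|---|---|---|---|
| 20 | 1,020 | 1 in 2,040 | 41,616 |
| 24 | 16,380 | 1 in 32,760 | 10,732,176 |
| 28 | 262,140 | 1 in 524,280 | 2,748,695,184 |

*Table 1: Up to the experiment size in the last column, every uniformly valid 95% confidence set contains $1/4-1/(2L)$ with probability at least 0.90 under $P^*$. This holds even with unlimited observational data.*

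The last row has as many additional periods as the application of Park and Sasaki (2024) leaves unused. Their experiment has 5,445 participants. The table describes constructed populations, and we make no claim that their data resemble them.

## 7 Summary

Under data combination and MTR for the whole path, additional observational periods can turn trivial bounds on the ATETS into point identification. In the worst case, the resulting bounds magnify violations of MTR and experimental noise by a factor of exact order $2^k$. Under a dominance margin $\gamma$, the factor is $\min\{2^k,1/\gamma\}$.

Using only $j$ of the additional periods gives valid outer bounds with a factor of order at most $2^j$. There is thus a formal reason to leave periods out, even when the assumptions are believed to hold in all of them. The exact power of $k$ in the observational sample size remains open.

# Appendix

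## A Mathematical Proofs

### A.1 Proof of Lemma 2.1

Assumptions 2.1 and 2.2 give $\mathrm P(Y_1(w)=t\mid G=O)=e_w(t)$. Hence
$$\mathrm P(Y_1(w)=t,W=1-w\mid G=O)=e_w(t)-\bar p_w(t).$$
By LU, the conditional law of $Y(w)$ on this event is $p_w(y)/\bar p_w(t)$ on $\{y_1=t\}$. This proves the first claim.

Under MTR, the measure $\pi_v(a,b)=\mathrm P(Y(0)=a,Y(1)=b,W=v\mid G=O)$ is thus a monotone coupling of $(\mu_{0v},\mu_{1v})$. Moreover, $\theta=\sum_v\int\tau\,d\pi_v/e_1(0)$.

Conversely, take any two such couplings and let them define the observational population. In the experiment, draw $(Y(0),Y(1))$ from $\pi_0+\pi_1$, independently of $W$. By (1), this reproduces $p_w$ and $e_w$. Assumptions 2.1, 2.2, 2.4 and 2.5 hold by construction. LU holds because $\mu_{w0}$ and $\mu_{w1}$ are proportional on each set $\{y_1=t\}$. ∎

We will also use the fact that $e_1(0)\ge\bar p_1(0)\ge\eta$.

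### A.2 Proof of Lemma 3.1

Let $m=k-9\ge4$. Consider the binary tree whose nodes are pairs $(\ell,h)$, where $3\le\ell\le m$ is the height and $h$ assigns values to the bits $\ell+1,\dots,m$. The root has height $m$. For $\ell\ge4$, the left and right children of $(\ell,h)$ have height $\ell-1$. They extend $h$ by setting bit $\ell$ to 0 and 1, respectively.

Let $Q(\ell,h)$ be the subcube of those $z\in\{0,1\}^m$ that satisfy
$$z_p=p\bmod2\quad(1\le p\le\ell-4),\qquad z_p=1-(p\bmod2)\quad(p=\ell-2,\ell-1),$$
and $(z_{\ell+1},\dots,z_m)=h$. Bit $\ell$ is free, as is bit $\ell-3$ when it exists. These subcubes have three properties.

(a) *The subcubes of a node and its child intersect.* Let the parent have height $\ell$. The bits fixed by both are those with $p\le\ell-5$, $p=\ell-2$ or $p\ge\ell+1$. The prescribed values agree on all of them.

(b) *Points in subcubes whose heights differ by at least three are incomparable.* Let $\ell$ be the smaller height. On bits $\ell-2$ and $\ell-1$, one point reads $(0,1)$ and the other reads $(1,0)$.

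(c) *If $z\in Q(\ell,h)$, $z'\in Q(\ell,h')$ and $z\le z'$, then either $h=h'$ or $(\ell,h)$ lies to the left of $(\ell,h')$.* Indeed $h\le h'$, so $h$ has a zero at the highest bit where they differ.

Traverse the tree depth first, taking left children first and recording a node each time it is reached. The tree has $2^{m-2}-2$ edges, and each is crossed twice. We obtain subcubes $Q_0,\dots,Q_L$ with $L=2^{m-1}-4=2^{k-10}-4$.

Each node is visited at most three times. Color step $i$ by the height of its node modulo 3, together with the number of the visit to that node. Let $\chi_i\in\{0,1\}^9$ be the unit vector of this color. We claim that
$$\chi_j=\chi_i,\quad z\in Q_j,\quad z'\in Q_i,\quad z\le z'\quad\Longrightarrow\quad j\le i.\tag{3}$$
By (b), the two nodes have equal height. By (c), there are two cases. If the nodes coincide, equal visit numbers give $j=i$. Otherwise the node of step $j$ lies to the left, so it is finished before the other is first visited. This proves (3).

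For $i=1,\dots,L$, use (a) to choose $q_i\in Q_{i-1}\cap Q_i$. Set
$$x^i=(\min Q_i,\ \chi_i),\qquad\bar x^i=(q_i,\ \chi_{i-1}\vee\chi_i),$$
where $\min Q_i$ has zeros in the free bits and $\vee$ is the coordinatewise maximum. Then $x^i\ne\mathbf 0$, $\bar x^i\ne\mathbf 1$, $x^i\le\bar x^i$, and $x^i\le\bar x^{i+1}$ for $i<L$.

Suppose that $x^j\le\bar x^i$. Then $\chi_j\in\{\chi_{i-1},\chi_i\}$ and $\min Q_j\le q_i\in Q_{i-1}\cap Q_i$, so (3) gives $j\le i$. We have constructed a staircase of length $L$. Its initial segments give all shorter lengths. ∎

### A.3 A Family of Populations

Take a staircase of even length $L$ and the paths in (2). Definition 3.1 implies that the $a^i$ are distinct and differ from $\mathbf 0$, and that the $b^i$ are distinct and differ from $\mathbf 1$. Also, $a^j\le b^i$ if and only if $x^j\le\bar x^i$.

**Lemma A.1.** *Let $\mu,\nu$ be probability measures on $\Omega$ with $\mu(a^i)=\nu(b^i)=1/(2L)$ for all $i$. Suppose that:*

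- *every support point of $\nu$ with first coordinate zero is some $b^i$;*
- *every support point of $\mu$ below $b^i$ belongs to $\{\mathbf 0,a^1,\dots,a^i\}$.*

*Then every monotone coupling $\pi$ satisfies $\int\tau\,d\pi\le LF/2$, where $F=\pi(\{\mathbf 0\}\times\{b^1,\dots,b^L\})$.*

*Proof.* On the support of $\pi$, $\tau$ vanishes except possibly at pairs $(a,b^i)$ with $i$ odd and $a\in S_i:=\{\mathbf 0,a^1,\dots,a^{i-1}\}$. The mass sent from $S_i$ to $\{b^1,\dots,b^i\}$ is at most $F+(i-1)/(2L)$. The points $b^1,\dots,b^{i-1}$ receive all their mass, $(i-1)/(2L)$, from $S_i$. So $S_i$ sends at most $F$ to $b^i$. Sum over the $L/2$ odd indices. ∎

Now fix $k\ge13$ and $\gamma\in[0,1/16]$. Let $L$ be the largest even integer not exceeding $\min\{2^{k-10}-4,\ 1/(4\gamma)\}$. Then
$$L\ge4,\qquad L\ge2^{-11}\kappa,\qquad\gamma\le1/(4L).$$
For $t\ge0$ and $0\le\delta\le1/L$, put $\gamma'=(1+\delta)\gamma$ and $f_i=\gamma'+t+i\delta/(2L)$. When $f_L\le1/(2L)$, the following table defines a law $\pi_{t,\delta}$ of $(Y(0),Y(1))$.

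| Pair | Probability |
|---|---|
| $(\mathbf 0,b^1)$ | $\gamma'$ |
| $(a^i,b^i)$, $1\le i\le L$ | $1/(2L)-f_{i-1}$ |
| $(a^i,b^{i+1})$, $1\le i<L$ | $f_i$ |
| $(a^L,b^1)$ | $t$ |
| $(a^L,\mathbf 1)$ | $\gamma'+\delta/2$ |
| $(\mathbf 1,\mathbf 1)$ | $1/2-\gamma'-\delta/2$ |

Only $(a^L,b^1)$ violates MTR, and it does so only in $Z$. The treated marginal puts $1/(2L)$ on each $b^i$ and $1/2$ on $\mathbf 1$, so $\mathrm P(Y_1(1)=0)=1/4$. The untreated marginal puts $(1+\delta)\gamma$ on $\mathbf 0$, $(1+\delta)/(2L)$ on each $a^i$, and the rest on $\mathbf 1$. Neither marginal depends on $t$. Also,
$$\int\tau\,d\pi_{t,\delta}=\sum_{i\text{ odd}}f_{i-1}=\frac L2(\gamma'+t)+\frac{\delta(L-2)}8.\tag{4}$$

The same marginals have a monotone coupling with mass $\gamma'$ on $(\mathbf 0,\mathbf 1)$. To obtain it, start from $\pi_{0,\delta}$. Remove mass $\gamma'$ from $(\mathbf 0,b^1)$, from each $(a^i,b^{i+1})$ and from $(a^L,\mathbf 1)$. Add mass $\gamma'$ to $(\mathbf 0,\mathbf 1)$ and to each $(a^i,b^i)$. Every upper set other than $\emptyset$ and $\Omega$ contains $\mathbf 1$ and excludes $\mathbf 0$. The dominance margin is therefore at least $\gamma$.

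We use two kinds of populations. In both, $W$ is a fair coin in each sample. In the experiment, $(Y(0),Y(1))$ is independent of $W$ and has its overall observational law.

*Population $\mathsf A_t$* uses $\pi_{t,0}$ in both observational treatment groups. It satisfies Assumptions 2.1–2.4 and violates MTR with probability $t$. Its observable law $P^*_\gamma$ does not depend on $t$ and lies in $\mathcal P_{k,\gamma}$. By (4) and Lemmas 2.1 and A.1,
$$\theta(\mathsf A_t)=2L(\gamma+t),\qquad\theta^U(P^*_\gamma)=2L\gamma.\tag{5}$$

*Population $\mathsf B_\delta$* uses $\pi_{0,0}$ given $W=0$ and $\pi_{0,\delta}$ given $W=1$. The law of $Y(w)$ given $Y_1(w)$ does not depend on $\delta$, so LU holds. The population satisfies Assumptions 2.1–2.5, and its observable law lies in $\mathcal P_{k,\gamma}$. That law differs from $P^*_\gamma$ only in $e_0(0)$, which rises from $1/2+\gamma$ to $(1/2+\gamma)(1+\delta/2)$. By (4),
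$$\theta(\mathsf B_\delta)=2L\gamma+L\gamma\delta+\delta(L-2)/4.\tag{6}$$

### A.4 Proof of Theorem 3.1

Take $\gamma=0$, so that $L=2^{k-10}-4$, and let $P^*=P^*_0$. MTR implies $\theta\ge0$, so (5) gives $\Theta(P^*)=\{0\}$.

For $0\le t\le1/(2L)$, population $\mathsf A_t$ generates $P^*$ and has $\theta=2Lt$. It satisfies all the assumptions once $Z$ is dropped. Hence $\Theta_0(P^*)=[0,1]$. The choice $t=1/(2L)$ proves part (ii). ∎

### A.5 A Stability Lemma

For a signed measure $\xi$ on $\Omega$, define
$$\|\xi\|=\sum_{y\in\{0,1\}^2}\max_U|\xi(\{y\}\times U)|,$$
where $U$ ranges over all upper sets of $\{0,1\}^k$. If $f:\Omega\to[0,\Lambda]$ is nondecreasing in $z$, integrating over its level sets gives $|\int f\,d\xi|\le\Lambda\|\xi\|$.

**Lemma A.2.** *Let $\mu,\nu$ have common mass $m>0$ and admit a monotone coupling. Suppose that $\nu(U)-\mu(U)\ge\gamma m$ for every upper set $U\ne\emptyset,\Omega$. For $s\in\{-1,1\}$, let $V_s(\mu,\nu)$ be the maximum of $s\int\tau\,d\pi$ over monotone couplings. Then every nonnegative measure $\pi'$ on $\Omega^2$, with marginals $\mu'$ and $\nu'$, satisfies*
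$$s\int\tau\,d\pi'\le V_s(\mu,\nu)+9\kappa\big(\|\mu-\mu'\|+\|\nu-\nu'\|+\pi'(a\not\le b)\big).$$

*Proof.* By linear programming duality, $V_s$ is the minimum of $\int\psi\,d\nu-\int\varphi\,d\mu$ over functions $\varphi,\psi:\Omega\to\mathbb R$ such that
$$\psi(b)-\varphi(a)\ge s\tau(a,b)\quad\text{whenever }a\le b.\tag{7}$$
Take an optimal pair $(\varphi_0,\psi_0)$ and define
$$\psi(b)=\max_{a\le b}\{\varphi_0(a)+s\tau(a,b)\},\qquad\varphi(a)=\min_{b\ge a}\{\psi(b)-s\tau(a,b)\}.$$
This pair satisfies (7), with $\psi\le\psi_0$ and $\varphi\ge\varphi_0$, so it is optimal. Both functions are nondecreasing in $z$, because $\tau$ does not depend on the $z$ coordinates. We show that their values can be placed in an interval of length $8\kappa$.

*Case $\kappa=2^k$.* List the values of $\varphi$ and $\psi$ together in increasing order. Suppose that two consecutive values $t<t'$ have $t'-t>1$. If $a\le b$ and $\varphi(a)\ge t'$, then $\psi(b)\ge t'-1>t$, and hence $\psi(b)\ge t'$. Since a monotone coupling exists, it follows that $\nu(\psi\ge t')\ge\mu(\varphi\ge t')$.

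Subtract $t'-t-1$ from every value that is at least $t'$. By the last inequality, the objective does not increase. The only constraints in (7) that change have $\psi(b)\ge t'$ and $\varphi(a)\le t$, and their left sides remain at least one. The order of the values is preserved, and so is monotonicity in $z$.

Repeat until no gap exceeds one. There are at most $2^{k+3}$ values, so their range is at most $8\kappa$.

*Case $\kappa=1/\gamma$.* The function $g(b)=\max_{a\le b}\varphi_0(a)$ is nondecreasing on $\Omega$. Since $|\tau|\le1$, we have $|\psi-g|\le1$ and $|\varphi-g|\le2$. Integrating over the level sets of $g$ gives
$$m\ge V_s\ge\int g\,d(\nu-\mu)-3m\ge\gamma m(\max g-\min g)-3m.$$
The values of $\varphi$ and $\psi$ therefore have range at most $4/\gamma+4\le8\kappa$.

In both cases, add a common constant so that $\varphi$ and $\psi$ take values in $[0,8\kappa]$. This leaves the objective unchanged. For all $a,b\in\Omega$, we now have
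$$s\tau(a,b)\le\psi(b)-\varphi(a)+9\kappa\,1\{a\not\le b\}.$$
Integrate against $\pi'$, and then replace $\mu',\nu'$ by $\mu,\nu$ using the inequality stated before the lemma. ∎

### A.6 Proof of Theorem 4.1

For the upper bound, apply Lemma A.2 to $(\mu_{0v},\mu_{1v})$, with $\pi'$ the true joint measure of the paths on $\{W=v\}$. By Lemma 2.1, the two norm terms vanish. Sum over $v$ and divide by $e_1(0)\ge\eta$. The two signs give
$$\theta^L(P)-9\kappa\varepsilon/\eta\le\theta\le\theta^U(P)+9\kappa\varepsilon/\eta.$$
The distance is also at most 2, since $|\theta|\le1$.

For the lower bound, use $\mathsf A_t$ with $t=\min\{\varepsilon,1/(4L)\}$. This is admissible because $\gamma+t\le1/(2L)$. By (5), its distance from the identified set is $2Lt=\min\{2L\varepsilon,1/2\}$. Finally, $2L\ge2^{-10}\kappa$. ∎

### A.7 Proof of Theorem 5.1

Define
$$d(P,P')=\sum_{w}\big(\|p_w-p'_w\|+|e_w(0)-e'_w(0)|\big),$$
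and let $P,P'\in\mathcal P_{k,\gamma}$. The multiplier in (1) depends only on $y_1$ and lies in $[0,1/\eta]$. Since $|\bar p_w(t)-\bar p'_w(t)|\le\|p_w-p'_w\|$, overlap implies that the multipliers for $P$ and $P'$ differ by at most $Cd(P,P')$. Hence $\|\mu_{wv}-\mu'_{wv}\|\le Cd(P,P')$.

Apply Lemma A.2 with $\pi'$ optimal for $P'$, and then exchange the roles of $P$ and $P'$. Since $e_1(0)$ and $e_1'(0)$ are at least $\eta$, we obtain
$$|\theta^L(P)-\theta^L(P')|+|\theta^U(P)-\theta^U(P')|\le C\kappa\,d(P,P').\tag{8}$$

Let $\hat P$ consist of the sample frequencies $\hat p_w$ and $\hat e_w(0)$, with $\hat e_w(0)=0$ if arm $w$ is empty. Let $\tilde P$ minimize $d(\hat P,\cdot)$ over $\mathcal P_{k,\gamma}$. A minimizer exists because this set is compact: (1) is continuous under overlap, and limits of monotone couplings are monotone couplings. The triangle inequality gives $d(\tilde P,P)\le2d(\hat P,P)$.

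If arm $w$ of the experiment has $n_w$ units, then
$$\mathrm E|\hat e_w(0)-e_w(0)|\le\mathrm E(n_w+1)^{-1/2}\le(n\eta)^{-1/2}.$$

A subset of $\{0,1\}^k$ shattered by upper sets is an antichain. By Sperner's theorem, the upper sets thus have VC dimension at most $B_k$. For a class of VC dimension $B\ge1$, the expected uniform deviation of an empirical measure is at most an absolute constant times $\sqrt{B/N}$ (Vershynin, 2018, Theorem 8.3.23). Hence $\mathrm E\|\hat p_w-p_w\|\le C\sqrt{B_k/N}$.

By (8), the estimator $(\theta^L(\tilde P),\theta^U(\tilde P))$ has the claimed risk. Its error never exceeds one. ∎

### A.8 Proof of Theorem 5.2

Populations $\mathsf A_0$ and $\mathsf B_\delta$ have the same observational law. Their data differ only in one Bernoulli probability in the experimental control arm, which moves from $e=1/2+\gamma$ to $e(1+\delta/2)$.

The Kullback–Leibler divergence is at most the chi-squared divergence. Each experimental unit therefore contributes at most
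$$\frac12\cdot\frac{(e\delta/2)^2}{e(1-e)}=\frac{\delta^2}8\cdot\frac e{1-e}.$$
By Pinsker's inequality, the total variation distance $\mathrm{TV}$ between the two laws of the data is at most $\delta\sqrt n/2$. When $\gamma=0$, it is at most $\delta\sqrt n/4$.

Part (i): Take $\delta=\min\{1/(4L),1/\sqrt n\}$. This is admissible because $f_L\le\gamma+\delta\le1/(2L)$. Also $\mathrm{TV}\le1/2$. By (5) and (6), the two upper endpoints differ by at least $\delta(L-2)/4\ge\delta L/8$.

The two risks of any estimator thus sum to at least $(1-\mathrm{TV})\delta L/8$. The larger one is at least $\delta L/32\ge c\min\{1,\kappa/\sqrt n\}$.

Part (ii): Take $\gamma=0$ and $\delta=1/L$, so that $f_L=1/(2L)$. By (6), $\theta(\mathsf B_\delta)=1/4-1/(2L)$. Under $\mathsf B_\delta$, the set $\widehat S$ contains this value with probability at least $1-\alpha$. Passing to $P^*$ lowers that probability by at most $\sqrt n/(4L)$. ∎

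### A.9 Proof of Theorem 5.3

Throughout, $k$ exceeds a sufficiently large absolute constant.

*Step 1: The laws.* Take a staircase of length $L=2^{k-12}-4$ in $\{0,1\}^{k-2}$. Append $(1,0)$ to all its vectors, and define $a^i,b^i$ by (2).

Let $M=\lfloor B_{k-2}/2\rfloor$. Choose $2M$ distinct paths $g_m^\pm$, $m=1,\dots,M$, of the form $(1,1,z,0,1)$, where $z\in\{0,1\}^{k-2}$ has exactly $\lfloor(k-2)/2\rfloor$ ones. These paths are incomparable with each other and with every $a^i$ and $b^i$.

For $\sigma\in[0,1/4]$ and $u\in[-1,1]^M$, define probability measures $\mu$ and $\nu_u$ by
$$\mu(\mathbf 0)=\sigma,\quad\mu(a^i)=\frac1{2L},\quad\mu(g_m^\pm)=\frac1{8M},\quad\mu(\mathbf 1)=\frac14-\sigma,$$
$$\nu_u(b^i)=\frac1{2L},\quad\nu_u(g_m^\pm)=\frac{1\pm u_m}{8M},\quad\nu_u(\mathbf 1)=\frac14.$$
Let $P_u$ be the observable law in which, in both samples, $W$ is a fair coin, $Y\sim\mu$ given $W=0$, and $Y\sim\nu_u$ given $W=1$. Then $\mu_{0v}=\mu/2$, $\mu_{1v}=\nu_u/2$ and $e_1(0)=1/4$. The experiment records only $(W,Y_1)$, whose law does not depend on $u$.

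*Step 2: The upper endpoint.* Put $\Phi=\sum_m|u_m|/(8M)$ and $F=\sigma-\Phi$. We claim that
$$0\le F\le1/(2L)\quad\Longrightarrow\quad P_u\in\mathcal P_{k,0}\ \text{ and }\ \theta^U(P_u)=2LF.\tag{9}$$

In a monotone coupling, $g_m^\pm$ receives mass only from itself and from $\mathbf 0$. So $\mathbf 0$ sends at least $\Phi$ to these paths, and at most $F$ to the $b^i$. Lemma A.1 gives $\int\tau\,d\pi\le LF/2$.

The following monotone coupling attains this value, where $b^{L+1}=\mathbf 1$.

- Keep mass $\min\{\mu(g_m^\pm),\nu_u(g_m^\pm)\}$ at each $g_m^\pm$. Fill the deficits from $\mathbf 0$ and send the surpluses to $\mathbf 1$. Each of these transfers totals $\Phi$.
- Send $F$ from $\mathbf 0$ to $b^1$.
- From each $a^i$, send $F$ to $b^{i+1}$ and $1/(2L)-F$ to $b^i$.
- Keep mass $1/4-\sigma$ at $\mathbf 1$.

Lemma 2.1 now gives (9).

*Step 3: Two priors.* We use Lemma 1 of Cai and Low (2011). For each positive even $D$, it provides two probability measures on $[-1,1]$ with equal moments up to order $D$. Their first absolute moments differ by twice the error of the best uniform approximation to $|t|$ on $[-1,1]$ by polynomials of degree $D$. By Bernstein's theorem, recalled there, this error has order $1/D$.

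Take $D=2k$, and replace one measure by a mixture of the two if necessary. We obtain measures $H_0,H_1$ with equal moments up to order $2k$. Their first absolute moments $t_0,t_1$ satisfy
$$t_1-t_0=\Delta:=c_0/k$$
for an absolute constant $c_0\in(0,1]$. Set
$$\delta=\min\{k/L,\sqrt{kM/N}\}\le1,\qquad\sigma=\delta(t_1+\Delta)/8\le1/4.$$

Under prior $r\in\{0,1\}$, let $u_m=\delta U_m$ with $U_1,\dots,U_M$ i.i.d. from $H_r$. Write $A=M^{-1}\sum_m|U_m|$ and $\mathcal E_r=\{|A-t_r|\le\Delta/4\}$. By Chebyshev's inequality, $\mathcal E_r$ fails under prior $r$ with probability at most $16/(M\Delta^2)\le1/8$.

On either event, $F=\delta(t_1+\Delta-A)/8$ lies in $[0,9\delta\Delta/32]\subseteq[0,1/(2L)]$. So (9) applies. The values of $\theta^U(P_u)$ on $\mathcal E_0$ exceed those on $\mathcal E_1$ by at least $L\delta\Delta/8$.

*Step 4: The data cannot distinguish the priors.* Coarsen the data by hiding the sign of $g_m^\pm$ for every treated observational unit. The law of the coarsened data does not depend on $u$. Let $N_m\sim\mathrm{Binomial}(N,1/(8M))$ count the treated observational units at $g_m^+$ or $g_m^-$.

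Given the coarsened data, the hidden signs are independent across $m$ under either prior. Under prior $r$, the signs $s_1,\dots,s_{N_m}$ in pair $m$ have density
$$\int\prod_{l=1}^{N_m}(1+\delta ts_l)\,dH_r(t)=\sum_{J\subseteq\{1,\dots,N_m\}}\delta^{|J|}\Big(\int t^{|J|}dH_r\Big)\prod_{l\in J}s_l$$
with respect to the uniform law. The products of signs are orthonormal, and the terms with $|J|\le2k$ agree across priors. By the Cauchy–Schwarz inequality, the conditional total variation distance in pair $m$ is at most
$$\Big(\sum_{j>2k}\binom{N_m}j\delta^{2j}\Big)^{1/2}.$$

Now $\mathrm E\binom{N_m}j\le(N/(8M))^j/j!$ and $N\delta^2/(8M)\le k/8$. Also $(k/8)^j/j!\le4^{-j}$ for $j>2k$. Summing over $m$ and applying Jensen's inequality, the two mixture laws of the full data satisfy
$$\mathrm{TV}\le M\Big(\sum_{j>2k}4^{-j}\Big)^{1/2}\le M4^{-k}\le1/4.$$

*Step 5: Conclusion.* Suppose that an estimator has risk at most $R$ on $\mathcal P_{k,0}$. Test between the priors by comparing $\hat\theta^U$ with the midpoint of the gap in Step 3. By Markov's inequality, each error probability is at most $1/8+16R/(L\delta\Delta)$. By Step 4, their sum is at least $3/4$. Hence
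$$R\ge\frac{L\delta\Delta}{64}=\frac{c_0}{64}\min\Big\{1,\ L\sqrt{\frac M{kN}}\Big\}.$$
The theorem follows because $L\ge2^{k-13}$ and $M\ge B_k/10$. ∎
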